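# Robust Perfect Matchings on Arbitrary Classes of Bipartite Graphs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Min-max and min-max regret perfect matching problems with discrete scenarios can be solved by listing all perfect matchings. We ask on which graphs one can do substantially better. We prove that every bipartite or series-parallel graph with $N$ perfect matchings can encode every 3-SAT formula of size at most $(\ln N)/40$, through the choice of two cost scenarios alone. Assuming a non-uniform exponential time hypothesis, this classifies all classes of such graphs: the two problems are solvable in polynomial time if and only if the number of perfect matchings is polynomially bounded. The main tool is a Sauer–Shelah type theorem for bipartite perfect matchings that loses no logarithmic factor. For general graphs, the same hypothesis yields the corresponding classification for quasi-polynomial time.

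## KEYWORDS

robust optimization, perfect matchings, complexity dichotomy, exponential time hypothesis, Sauer–Shelah lemma, Bethe permanent

## 1 INTRODUCTION

The *minimum weight perfect matching problem (MWPM)* asks for a cheapest perfect matching (PM) of a graph with edge costs. It is solvable in polynomial time [7], but becomes **NP**-hard once a single PM has to perform well under two cost vectors [12]. In this work, we study which graphs are responsible for this hardness.

**Uncertainty Sets and Decision Criteria.** We consider *discrete uncertainty (D)*, i.e. an explicit list of $K$ cost scenarios. The *min-max (MiMa)* criterion evaluates a PM by its largest cost. The *min-max regret (MiMaR)* criterion evaluates it by its largest excess over the optimum of a scenario. Following Raschke, Engelhardt and Büsing [15], we write $MWPM_D^{MiMa}$ and $MWPM_D^{MiMaR}$ for the two problems.

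**Related Work.** On bipartite graphs, both problems are **NP**-hard for two scenarios [12] and strongly **NP**-hard if $K$ is part of the input [1]. Deineko and Woeginger [4] related the case of fixed $K$ to exact perfect matching. The closest work is that of Raschke et al. [15], who analysed several specific graph classes, including series-parallel graphs (SPGs). Table 1 lists these results.

*Table 1: Known results for $MWPM_D^{MiMa}$ and $MWPM_D^{MiMaR}$.*

| graph class | largest number of PMs | complexity |
|---|---|---|
| paths, trees | 1 | polynomial [15] |
| cycles | 2 | polynomial [15] |
| SPGs, complete graphs | at least exponential | **NP**-hard [15] |
| bipartite graphs | at least exponential | **NP**-hard [1, 12] |

Lower bounds that cover every class of underlying structures are known for constraint satisfaction, through the work of Grohe [9] and Marx [14]. We are not aware of such a result for robust matchings.

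Our proof uses two known tools. The first is the Sauer–Shelah lemma [16, 18], whose use for embedding hard instances is familiar, e.g. from Ajtai [2]. The second is the lower bound on the permanent of Gurvits [10], which builds on Schrijver [17]. Like Anari and Rezaei [3], we evaluate it at the edge probabilities of a random PM. The converse bounds in [3, 5] have error terms that grow with the size of the graph. We need estimates that depend on the number of PMs alone.

**Polynomial Time Solvable Special Cases.** All polynomial cases in Table 1 are solved by enumeration. Raschke et al. sum up their results for discrete uncertainty by remarking that tractability occurs only where the feasible solutions can be enumerated efficiently. Their proofs establish this for the classes in the table. We ask whether it is a general law: *can a graph class have superpolynomially many PMs and still admit a polynomial-time algorithm?*

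The usual reductions do not answer this, because they construct their own graphs. Here the graph is prescribed, and only the costs may be chosen.

**Summary of Contributions.** We show that every bipartite graph and every SPG with $N$ PMs has at least $(\ln N)/20$ edge sets that its PMs can switch on and off independently (Theorem 1, Corollary 1). These sets encode 3-SAT formulas (Theorem 2). Both results are unconditional.

Under a non-uniform exponential time hypothesis (Hypothesis 1), every algorithm therefore needs time $N^{\Omega(1)}$, up to a polynomial factor, on every such graph (Theorem 3). So for classes of bipartite graphs and SPGs the answer to our question is no, even for two scenarios (Theorem 4). For general graphs we prove less: under the same hypothesis, a polynomially solvable class has at most $n^{O(\log n)}$ PMs on $n$ vertices (Theorem 5).

## 2 COMPLEXITY ANALYSIS

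### 2.1 Preliminaries

Throughout, $G=(V,E)$ is a simple undirected graph with $n\ge 2$ vertices, $m$ edges and at least one PM. We write $\mathcal M$ for its set of PMs and $N=N(G)=|\mathcal M|$. The set of edges at a vertex $v$ is $\delta(v)$. For $c\in\mathbb R^E$ and $F\subseteq E$, let $c(F)=\sum_{e\in F}c_e$. Finally, $[d]=\{1,\dots,d\}$.

**Definition 1.** Given $G$ and scenarios $c^1,\dots,c^K\in\mathbb Z_{\ge0}^E$, the $MWPM_D^{MiMa}$ and the $MWPM_D^{MiMaR}$ are, respectively,
$$\min_{M\in\mathcal M}\max_{i\in[K]}c^i(M)\qquad\text{and}\qquad \min_{M\in\mathcal M}\max_{i\in[K]}\Big(c^i(M)-\min_{M'\in\mathcal M}c^i(M')\Big).$$
Their decision versions ask whether the optimum is at most a given number $k$.

Our lower bounds hold for four *restricted problems*. These are the two decision versions, each taken either with $K=2$ and costs in binary, or with $K$ part of the input and costs in unary.

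The following notion is central to this work.

**Definition 2.** Edge sets $T_1,\dots,T_d\subseteq E$, not necessarily disjoint, form a *$d$-cube* if for every $y\in\{0,1\}^d$ there is a PM $M$ with
$$|M\cap T_j|=y_j\quad\text{for all } j\in[d].$$
We write $\operatorname{cube}(G)$ for the largest $d$ such that $G$ has a $d$-cube.

Other PMs may meet a set $T_j$ more than once. Every subcollection of a cube is a cube, and $\operatorname{cube}(G)\le\log_2N\le m$.

We use the following two published results.

**Fact 1** ([16, 18]). *Let $1\le d\le t$. If $Y\subseteq\{0,1\}^t$ has more than $\sum_{i=0}^d\binom ti$ elements, then there are $d+1$ coordinates on which the vectors of $Y$ take all $2^{d+1}$ patterns.*

The sum is at most $(\mathrm et/d)^d$ and at most $(t+1)^d$.

**Fact 2** ([10, 17], see also [3, Thm. 3]). *Let $G$ be bipartite and let $p\in[0,1]^E$ satisfy $p(\delta(v))=1$ for all $v\in V$. Then*
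$$\ln N\ \ge\ \sum_{e\in E}\varphi(p_e),\qquad\text{where }\varphi(x)=-x\ln x+(1-x)\ln(1-x)$$
*and $0\ln0=0$.*

A 3-SAT formula has three literals per clause, with repetitions allowed. Its *size* is its number of variables plus its number of clauses.

**Hypothesis 1.** *There is an $\eta>0$ such that, for all sufficiently large $\sigma$, every Boolean circuit deciding satisfiability of the 3-SAT formulas of size at most $\sigma$ has at least $2^{\eta\sigma}$ gates.*

This is the exponential time hypothesis [11], stated for circuits and for all large sizes. It is a stronger assumption than the usual uniform version. We use this form because an arbitrary graph class may be undecidable and may contain graphs of only a few sizes.

Running times refer to multi-tape Turing machines. Any polynomially equivalent model changes only the constants in the exponents.

### 2.2 Cubes in Bipartite and Series-Parallel Graphs

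There are two simple sources of cubes. For a PM $M$, let $\nu(M)$ be the largest number of vertex-disjoint $M$-alternating cycles.

**Lemma 1.** *Every graph satisfies $\operatorname{cube}(G)\ge\nu(M)$ for all $M\in\mathcal M$, and $\operatorname{cube}(G)\ge \ln N/\ln(m+1)$.*

*Proof.* Given disjoint alternating cycles $C_1,\dots,C_\nu$, let $T_j$ consist of one edge of $C_j\setminus M$. Switching $M$ along the cycles with $y_j=1$ realises $y$. In particular, $\operatorname{cube}(G)\ge1$ if $N\ge2$. The second bound follows from Fact 1, applied to the incidence vectors of the PMs. □

Both arguments use sets $T_j$ that are single edges, and this is not enough. Join two vertices by $\ell$ internally disjoint paths of length three, and take $s$ disjoint copies of this graph. Then $N=\ell^s$, but a cube of single edges has at most one edge in each copy. For $s=\lceil\log\log \ell\rceil$, the number of PMs is superpolynomial, while these cubes have dimension $o(\log n)$ and can only encode easy formulas.

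Larger sets $T_j$ do not help for arbitrary set families: a chain of sets, however long, has no 2-cube. For bipartite PMs, they give the best possible order of magnitude.

**Theorem 1.** *Every bipartite graph satisfies $\operatorname{cube}(G)\ge(\ln N)/20$.*

The proof constructs edge weights under which a typical PM has weight $O(\ln N)$ (Lemma 2), while only few PMs are close to any given one (Lemma 3). Edge sets sampled according to these weights rarely meet a typical PM twice, but still tell many PMs apart.

Let $G$ have colour classes $A$ and $B$, and put $H=\ln N$. Let $p_e$ be the probability that a uniformly random PM contains $e$. We delete all edges with $p_e=0$, which changes neither $\mathcal M$ nor $\operatorname{cube}(G)$.

For each $a\in A$, choose an edge $h_a\in\delta(a)$ of largest probability and let $q_a=1-p_{h_a}$. For $e\in\delta(a)$, define
$$r_e=\begin{cases}1,&\text{if } e=h_a,\\ p_e/q_a,&\text{otherwise,}\end{cases}\qquad\qquad w_e=-\ln r_e\ \ge 0 .$$
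Every edge has exactly one end in $A$, so this is well defined. If $a$ has degree at least two, then
$$\sum_{e\in\delta(a)\setminus\{h_a\}}r_e=1. \tag{1}$$

**Lemma 2.** *The average of $w(M)$ over all PMs is at most $2H$.*

*Proof.* The average equals $\sum_e p_ew_e$. By Fact 2, it suffices to show for every $a\in A$ that
$$\sum_{e\in\delta(a)}\varphi(p_e)\ \ge\ \frac12\sum_{e\in\delta(a)}p_ew_e. \tag{2}$$
Both sides vanish if $a$ has degree one. Otherwise write $q=q_a\in(0,1)$. We have $\varphi(p_{h_a})=\varphi(1-q)=-\varphi(q)$, and the probabilities of the other edges at $a$ sum to $q$. Moreover,
$$\frac{\varphi(x)}{x}=-\ln x-1+\sum_{j\ge1}\frac{x^j}{j(j+1)}\qquad\text{for }0<x<1.$$
Hence the left side of (2) equals
$$\sum_{e\in\delta(a)\setminus\{h_a\}}p_e\Big(\frac{\varphi(p_e)}{p_e}-\frac{\varphi(q)}q\Big)=\sum_{e\in\delta(a)\setminus\{h_a\}}p_e\Big(w_e-\sum_{j\ge1}\frac{q^j-p_e^j}{j(j+1)}\Big).$$

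Fix $e\in\delta(a)\setminus\{h_a\}$. Then $p_e\le q$, and $p_e+q\le1$ because $p_e\le p_{h_a}$. Thus
$$q^j-p_e^j\le(q-p_e)(q+p_e)^{j-1}\le q-p_e.$$
Since $\sum_{j\ge1}\frac1{j(j+1)}=1$, the inner series is at most
$$q-p_e\ \le\ \frac{q-p_e}{q+p_e}\ \le\ \frac12\ln\frac q{p_e}\ =\ \frac{w_e}2 .$$
The second inequality is $z\le\frac12\ln\frac{1+z}{1-z}$ for $0\le z<1$. As $w_{h_a}=0$, this proves (2). □

**Lemma 3.** *Every PM $M$ satisfies*
$$\sum_{M'\in\mathcal M}\exp\big(-2w(M\triangle M')\big)\ \le\ \exp(\nu(M)).$$

*Proof.* Define a digraph on $A$ as follows. Every edge $e=\{a,b\}\notin M$ with $a\in A$ becomes an arc from $a$ to the $M$-partner of $b$. Directed cycles correspond bijectively to $M$-alternating cycles. Two alternating cycles share a vertex if and only if their directed cycles do.

Give the arc $e$ with tail $a$ the value $\pi(e)=r_er_f$, where $f$ is the edge of $M$ at $a$. The values of the arcs leaving $a$ sum to at most one. Indeed, if there are such arcs, then by (1) the sum is $1$ for $f=h_a$, and $r_f(2-r_f)\le1$ for $f\ne h_a$. So $\pi$ defines a random walk, which stops at each vertex with the remaining probability. For an alternating cycle $C$, the product of $\pi$ over its arcs is $\exp(-w(C))$.

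*Cycles through one arc.* A cycle through an arc $e$ from $a$ to $a'$ consists of $e$ and a path from $a'$ to $a$. None of these paths is an initial segment of another. The events that the walk started at $a'$ begins with a given one of them are therefore mutually exclusive. Hence
$$\sum_{C\ni e}\exp(-w(C))\le\pi(e). \tag{3}$$

*Cycles meeting one cycle.* Fix an alternating cycle $C$. Any other cycle that meets $C$ uses an arc that has its tail on $C$ but does not belong to $C$. Summing (3) over these arcs, and using $1-x\le-\ln x$, gives
$$\sum_{C'\ne C,\ C'\text{ meets }C}\exp(-w(C'))\ \le\sum_{e\text{ arc of }C}(1-\pi(e))\ \le\ w(C). \tag{4}$$

*All cycles.* Start with the list of all alternating cycles. Repeatedly select a remaining cycle $C$ of least weight, and remove it together with all remaining cycles that meet it. The selected cycles are disjoint, so there are at most $\nu(M)$ rounds. Every cycle $C'$ removed in the round of $C$ has $w(C')\ge w(C)$. By (4), the sum of $\exp(-2w(C'))$ over these cycles, including $C$ itself, is at most
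$$\exp(-w(C))\cdot\big(1+w(C)\big)\le1 .$$
Therefore $\sum_C\exp(-2w(C))\le\nu(M)$, where the sum is over all alternating cycles.

Finally, a PM $M'$ is determined by the set of cycles that make up $M\triangle M'$. So the sum in the lemma is at most
$$\prod_C\big(1+\exp(-2w(C))\big)\le\exp(\nu(M)).\qquad\square$$

*Proof of Theorem 1.* The claim is trivial for $N=1$. Let $N\ge2$ and suppose that $d=\operatorname{cube}(G)<H/20$. Lemma 1 gives $d\ge1$, so $H>20$. It also gives $\nu(M)<H/20$ for every PM $M$. By Lemma 2 and Markov's inequality, the set
$$\mathcal M_0=\{M\in\mathcal M\mid w(M)\le4H\}$$
has at least $N/2$ elements.

Let $t=\lceil1024H\rceil$. For $j\in[t]$ and $e\in E$, let $Z_{j,e}$ be independent Poisson variables with mean $4w_e/t$. Put
$$T_j=\{e\in E\mid Z_{j,e}\ge1\},\qquad Z_j(F)=\sum_{e\in F}Z_{j,e}.$$
Call $M\in\mathcal M_0$ *clean* if $Z_j(M)\le1$ for all $j\in[t]$. In that case $|M\cap T_j|=Z_j(M)$ for all $j$, and we call this vector in $\{0,1\}^t$ the *pattern* of $M$.

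*Many PMs are clean.* For $M\in\mathcal M_0$, each $Z_j(M)$ is Poisson with mean $\lambda=4w(M)/t\le16H/t<1$. Using $\ln(1+\lambda)\ge\lambda-\lambda^2/2$, the probability that $M$ is clean is
$$\big(\mathrm e^{-\lambda}(1+\lambda)\big)^t\ \ge\ \exp(-t\lambda^2/2)\ \ge\ \exp(-128H^2/t)\ \ge\ \mathrm e^{-H/8}.$$
So the number $X$ of clean PMs satisfies $\mathbb E[X]\ge|\mathcal M_0|\,\mathrm e^{-H/8}$.

*Few pairs share a pattern.* Suppose that $M,M'\in\mathcal M_0$ are clean and have the same pattern. Then, for every $j$, the variables $Z_j(M\setminus M')$ and $Z_j(M'\setminus M)$ are both $0$ or both $1$. These are independent Poisson variables whose means $\alpha,\beta\le1$ satisfy $\alpha+\beta=4w(M\triangle M')/t$. Since $\alpha\beta\le(\alpha+\beta)/2$, the probability of this event for one $j$ is
$$\mathrm e^{-\alpha-\beta}(1+\alpha\beta)\le \mathrm e^{-(\alpha+\beta)/2}.$$
The probability that it occurs for all $j$ is thus at most $\exp(-2w(M\triangle M'))$.

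Let $Y$ count the ordered pairs of clean PMs with equal patterns, including pairs with $M=M'$. Lemma 3 gives $\mathbb E[Y]\le|\mathcal M_0|\,\mathrm e^{H/20}$.

*There are many patterns.* Let $Q$ be the number of distinct patterns. The Cauchy–Schwarz inequality gives first $X^2\le QY$, and then $\mathbb E[X]^2\le\mathbb E[Q]\,\mathbb E[Y]$. Consequently,
$$\mathbb E[Q]\ \ge\ |\mathcal M_0|\,\mathrm e^{-H/4-H/20}\ \ge\ \tfrac12\mathrm e^{0.7H}\ >\ \mathrm e^{0.6H}.$$

On the other hand, no $d+1$ of the sets $T_j$ form a cube, whatever the outcome of the experiment. The function $x\mapsto(\mathrm et/x)^x$ is increasing on $(0,t]$, and $t\le1025H$. So Fact 1 shows that always
$$Q\le(\mathrm et/d)^d\le(20500\,\mathrm e)^{H/20}<\mathrm e^{0.55H}.$$
This contradicts the lower bound on $\mathbb E[Q]$. □

**Corollary 1.** *Every SPG satisfies $\operatorname{cube}(G)\ge(\ln N)/20$.*

*Proof.* Delete all edges that lie in no PM. Lovász [13] proved that a connected non-bipartite graph in which every edge lies in a PM contains a subdivision of $K_4$ or of the triangular prism. Both have a $K_4$ minor, and SPGs have none [6]. So every remaining component is bipartite, and Theorem 1 applies. □

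### 2.3 Hardness on a Prescribed Graph

We first show that both criteria can express linear side constraints without any change to the graph. For regret, we rescale the scenarios, since we cannot add gadgets to control their optima.

**Lemma 4.** *Let $a^1,\dots,a^K\in\mathbb Z^E$ and $b\in\mathbb Z^K$ have entries of absolute value at most $W\in\mathbb N$. For either criterion, one can construct in polynomial time an instance on $G$ with $K$ scenarios and costs at most $(nW)^{O(1)}$, which is a yes-instance if and only if some PM $M$ satisfies $a^i(M)\le b_i$ for all $i\in[K]$.*

*Proof.* Fix a vertex $v$ and subtract $b_i$ from $a^i_e$ for all $e\in\delta(v)$. The constraints become $a^i(M)\le0$, with $|a^i_e|\le2W$.

For MiMa, set $c^i_e=a^i_e+2W$ and $k=nW$. Every PM has $n/2$ edges, so $c^i(M)\le k$ if and only if $a^i(M)\le0$.

For MiMaR, compute $g_i=-\min_{M\in\mathcal M}a^i(M)$ in polynomial time [7]. If some $g_i$ is negative, the system is infeasible, and we output zero costs and $k=-1$. Otherwise set
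$$k=\big(1+\max_ig_i\big)^2,\qquad \mu_i=\Big\lfloor\frac k{g_i+1}\Big\rfloor+1,\qquad c^i_e=\mu_i(a^i_e+2W).$$
Since $k/(g_i+1)\ge g_i+1$, we have
$$\mu_ig_i\ \le\ k-\frac k{g_i+1}+g_i\ \le\ k\ <\ \mu_i(g_i+1).$$
The regret of $M$ in scenario $i$ is $\mu_i(a^i(M)+g_i)$. As $a^i(M)$ is an integer, this is at most $k$ if and only if $a^i(M)\le0$. □

**Theorem 2.** *For each of the four restricted problems, there is an algorithm with the following property. Given a graph $G$, a $d$-cube of $G$ and a 3-SAT formula of size $\sigma\le d/2$, it constructs in time $n^{O(1)}$ an instance on $G$ that is a yes-instance if and only if the formula is satisfiable.*

*Proof.* Assign one set $T_\ell$ of the cube to each literal $\ell$, and two further sets $T_\kappa,T'_\kappa$ to each clause $\kappa$. This uses $2\sigma\le d$ sets. Consider the following $\sigma$ equations for a PM $M$:
$$\begin{aligned}|M\cap T_x|+|M\cap T_{\neg x}|&=1&&\text{for every variable }x,\\ |M\cap T_\kappa|+|M\cap T'_\kappa|+\sum_{\ell\in\kappa}|M\cap T_{\neg\ell}|&=2&&\text{for every clause }\kappa.\end{aligned}$$

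Suppose that $M$ satisfies them. All terms are non-negative integers, so the first equations define a truth assignment in which $\ell$ is true exactly if $|M\cap T_\ell|=1$. By the second equations, every clause has at most two false literals. Thus the formula is satisfiable.

Conversely, a satisfying assignment gives values in $\{0,1\}$ to the literal terms. Each clause equation can then be met by giving values in $\{0,1\}$ to its two remaining terms. By Definition 2, some PM attains all these values.

Write the equations as $a^i(M)=b_i$ for $i\in[\sigma]$, with $a^i\in\{0,\dots,5\}^E$ and $b_i\in\{1,2\}$.

For unary costs, replace each equation by two inequalities and apply Lemma 4 with $W=5$.

For $K=2$, note that $a^i(M)$ and $b_i$ lie in $\{0,\dots,3n-1\}$. By uniqueness of the representation in base $3n$, the system is equivalent to the single equation
$$\sum_{i\in[\sigma]}(3n)^{i-1}a^i(M)=\sum_{i\in[\sigma]}(3n)^{i-1}b_i .$$
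Replace it by two inequalities and apply Lemma 4. Since $\sigma\le m$, all numbers have $n^{O(1)}$ bits. □

Together with Theorem 1, this gives a lower bound for each individual graph.

**Theorem 3.** *Assume Hypothesis 1, and consider an algorithm that solves one of the four restricted problems on a graph class $\mathcal C$. For every $G\in\mathcal C$, there is an instance on $G$ of length $n^{O(1)}$ on which the algorithm takes at least*
$$2^{\eta\operatorname{cube}(G)/4}\big/n^{O(1)}$$
*steps. If $G$ is bipartite or an SPG, this is at least $N(G)^{\eta/120}/n^{O(1)}$. The implied constants do not depend on $G$.*

*Proof.* Fix $G\in\mathcal C$ and a cube of dimension $d=\operatorname{cube}(G)$. If $d$ is bounded by a constant, the claim is trivial. So we may assume that Hypothesis 1 applies to $\sigma=\lfloor d/2\rfloor$.

Let $\tau$ be the largest running time of the algorithm on the instances that Theorem 2 constructs from formulas of size at most $\sigma$. The reduction followed by the algorithm decides these formulas in $\tau+n^{O(1)}$ steps. A computation of $s$ steps can be simulated by a circuit with $O(s^2)$ gates. Hard-wiring $G$ and the cube into this circuit, we obtain
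$$2^{\eta\lfloor d/2\rfloor}\le\tau^2\,n^{O(1)}.$$
This proves the first bound. The second follows from Theorem 1 and Corollary 1, because $(\ln2)/80>1/120$. □

### 2.4 Arbitrary Graph Classes

The PMs of any graph can be listed in time $N\cdot n^{O(1)}$. To do so, branch on the edges one at a time, and discard every branch that contains no PM [7]. Hence both robust problems are solvable in time $N\cdot L^{O(1)}$, where $L$ is the input length. Under Hypothesis 1, Theorem 3 shows that on bipartite graphs and SPGs this is optimal up to the constant in the exponent of $N$ and polynomial factors. In particular, we obtain the following dichotomy.

**Theorem 4.** *Assume Hypothesis 1. Let $\mathcal C$ be any class of graphs, each of which is bipartite or an SPG. The following are equivalent:*

1. *$N(G)\le n^{O(1)}$ for $G\in\mathcal C$.*
2. *The $MWPM_D^{MiMa}$ and the $MWPM_D^{MiMaR}$ are solvable in polynomial time on $\mathcal C$, with costs in binary and $K$ part of the input.*
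3. *At least one of the four restricted problems is solvable in polynomial time on $\mathcal C$.*

*Proof.* Enumeration shows that statement 1 implies statement 2, which clearly implies statement 3. If statement 3 holds, the algorithm takes $n^{O(1)}$ steps on the instances of Theorem 3. Thus $N(G)^{\eta/120}\le n^{O(1)}$ on $\mathcal C$, which is statement 1. □

The class $\mathcal C$ need not be closed under any operation. For general graphs, Lemma 1 takes the place of Theorem 1, at the price of a logarithmic factor.

**Theorem 5.** *Assume Hypothesis 1. Let $\mathcal C$ be any class of graphs, and fix one of the four restricted problems.*

1. *If the problem is solvable in polynomial time on $\mathcal C$, then $N(G)\le n^{O(\log n)}$ for $G\in\mathcal C$.*
2. *The problem is solvable on $\mathcal C$ in time $2^{(\log L)^{O(1)}}$ if and only if $N(G)\le2^{(\log n)^{O(1)}}$ for $G\in\mathcal C$.*

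*Proof.* By Theorem 3, polynomial time forces $\operatorname{cube}(G)=O(\log n)$, and quasi-polynomial time forces $\operatorname{cube}(G)\le(\log n)^{O(1)}$. Lemma 1 gives $\ln N\le\operatorname{cube}(G)\ln(m+1)$, which proves both bounds on $N$. The converse in statement 2 follows by enumeration. □

## 3 CONCLUSION

In bipartite graphs and SPGs, the largest cube has dimension $\Theta(\log N)$, whatever the size or shape of the graph. Under Hypothesis 1, the number of PMs therefore decides on which classes of these graphs the $MWPM_D^{MiMa}$ and the $MWPM_D^{MiMaR}$ are tractable. The boundary is the same for both criteria. It is also the same for two scenarios with large costs as for many scenarios with small costs. Table 2 summarises the results.

*Table 2: Solvability in polynomial time on a graph class. The negative entries assume Hypothesis 1 and hold already for $K=2$.*

| number of PMs in the class | bipartite graphs, SPGs | general graphs |
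|---|---|---|
| bounded by $n^{O(1)}$ | yes | yes |
| bounded by $n^{O(\log n)}$, but not by $n^{O(1)}$ | no | ? |
| not bounded by $n^{O(\log n)}$ | no | no |

The remaining entry would be settled by proving $\operatorname{cube}(G)=\Omega(\log N)$ for all graphs, which we leave open. Our argument depends on Fact 2, which is specific to bipartite graphs. An analogue for all points of the perfect matching polytope of a general graph, even up to a constant factor, would include the theorem that bridgeless cubic graphs have exponentially many PMs [8].
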